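# Replacing Kernels by Contexts in Regular Formal Graph Systems: Tight Bounds on Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare the finite context property (FCP) and the finite kernel property (FKP) of regular formal graph systems. Both are taken in their very weak form, and rules may be disconnected. For linear systems generating connected graphs, the two properties define the same languages. For systems of index $j$, kernels can be replaced by contexts if the width is multiplied by $j+1$, and this order of growth is optimal. Without a bound on the index, no width suffices in general. We construct a language of degree 3 and treewidth 2 that has the 1-FKP but not the FCP, even if predicates may be Boolean combinations of context tests and monadic second-order properties. Conversely, some language of paths has the 1-FCP with finite index and does not have the FKP at any width.

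## 1 Introduction

In distributional learning, which goes back to Clark and Eyraud [2], a nonterminal is represented by finitely many pieces of the examples. A dual learner uses contexts, and its targets have the finite context property (FCP) [1]. A primal learner uses substructures, and its targets have the finite kernel property (FKP) [12]. Yoshinaka combined the two approaches [13] and described them uniformly for many grammar formalisms [14]. Kanazawa and Yoshinaka [6] identified the *very weak* FCP and FKP as the conditions that match the two learners on context-free grammars. They later extended the dual approach to Boolean combinations of context tests [7] and to extended regular expressions over such tests [8].

Regular formal graph systems (regular FGSs) generate the same languages as hyperedge replacement grammars [11]. Shoudai, Matsumoto and Suzuki [9] gave a dual learner for the class 1-FCP-$\mathcal{RFGSL}(d,w)$ of regular FGS languages with degree $d$, treewidth $w$ and one context per predicate. A recent sequel [10] treats fixed-interface clause systems in the same learning model. It is observed in [9] that the contexts and the substructures of a graph are essentially the same objects, and the FKP and the general FCP are left for future work.

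This observation suggests that, on graphs, a dual learner might cover the primal targets as well. The comparisons for context-free grammars in [6,12,13] cannot settle this, because a graph grammar may use predicates with more ports and may build a graph in an entirely different order.

In this paper, we determine how far contexts can take the place of kernels. We use the very weak properties and allow disconnected rules. The width of a system is the largest number of vertices in a rule, and its index bounds the number of hyperedges that a derivation must keep at one time.

- For linear systems generating connected graphs, $k$ kernel elements and $k$ contexts are interchangeable at the same width (Theorem 1).
- A system of index $j$ and width $b$ that uses kernels, or both kernels and contexts, has an equivalent system of width $(j+1)b$ that uses only contexts (Theorem 2). Width $\Omega(j)$ can be necessary already for $b=7$ (Corollary 1).
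- Our main result is a language of degree 3 and treewidth 2 that has the 1-FKP but does not have the FCP at any width (Theorem 3). Generating one particular $n$-vertex tree of this language with contexts requires width $\frac12\log_2 n-O(1)$, however many contexts are used. The language remains out of reach if negated contexts and monadic second-order tests are added.
- Some language of paths has the 1-FCP with finite index, but does not have the FKP at any width (Theorem 4).

Thus no increase of the degree, the treewidth or the number of contexts makes the class of [9] contain all 1-FKP languages. These results concern the target classes of the two approaches. They are not hardness results for arbitrary learners.

## 2 Preliminaries

Graphs are finite, directed and edge-labeled, and isomorphic graphs are identified. A connected graph is nonempty, and $\varepsilon$ denotes the empty graph. We use lists of ports instead of the pointer labels of [9], and we use no other vertex labels. Gluing never merges edges.

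**Definition 1 (Fragment).** A *fragment of rank $r$* is a graph with a list of $r$ distinct vertices, called *ports*. For fragments $\alpha,\beta$ of equal rank, $\alpha\odot\beta$ is the graph obtained from their disjoint union by identifying corresponding ports. A *term fragment* $H$ is a fragment with $m\ge0$ hyperedges, each a list of distinct vertices. The fragment $H[\beta_1,\dots,\beta_m]$ is obtained by replacing the $i$-th hyperedge by $\beta_i$, identifying its vertices with the ports of $\beta_i$. This notation extends elementwise to sets of fragments.

**Definition 2 (Regular FGS [11]).** A *regular FGS* $S$, or simply a *system*, has finitely many ranked predicates, an initial predicate $p$ of rank 0, and finitely many rules $q_0\leftarrow H[q_1,\dots,q_m]$ with matching ranks. The sets $GL(S,q)$ are the least sets of fragments closed under the rules, and $S$ *generates* the graphs in $GL(S,p)$. The *width* of $S$ is the largest number of vertices of any $H$. The system is *linear* if $m\le1$ in every rule.

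A derivation starts with one hyperedge and rewrites one hyperedge at a time. Its *index* is the largest number of hyperedges present at once. A system has *index at most $j$* if each graph that it generates has a derivation of index at most $j$.

Each node $x$ of a derivation tree of $g$ has a predicate $q_x$ and a fragment $\beta_x$ derived below it. Its *bag* consists of the vertices of $g$ that occur in the rule applied at $x$. The bags form a tree decomposition of $g$. In particular, the nodes whose bags meet a given connected subgraph form a subtree.

Fix a graph language $L$. For a set $X$ of fragments of a given rank, let
$$X^\perp=\{\alpha\mid \alpha\odot\beta\in L\text{ for all }\beta\in X\}.$$
We have $X\subseteq X^{\perp\perp}$ and $X^{\perp\perp\perp}=X^\perp$. Also $L=\{\varepsilon\}^\perp$. If all graphs in $L$ are connected and $g\in L$, then $\{g\}^\perp=\{\varepsilon\}$, and so $L=\{g\}^{\perp\perp}$.

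**Definition 3 (Sound model).** A *sound model of $S$ for $L$* assigns to each predicate $q$ a set $I(q)$ of fragments of its rank such that $I(p)\subseteq L$ and
$$H[I(q_1),\dots,I(q_m)]\subseteq I(q_0)$$
for every rule $q_0\leftarrow H[q_1,\dots,q_m]$.

Induction on derivation trees gives $GL(S,q)\subseteq I(q)$. It also gives the following *replacement property*. If the fragments at pairwise incomparable nodes $x$ of a derivation tree for $p$ are replaced by members of the respective sets $I(q_x)$, then the resulting graph is in $L$.

**Definition 4 (FCP and FKP, cf. [6]).** A *$k$-context set* is a set $C^\perp$ with $|C|\le k$. A *$k$-kernel set* is a set $K^{\perp\perp}$ with $|K|\le k$. A system is a *$k$-context system* (resp. *$k$-kernel system*) for $L$ if it has a sound model for $L$ consisting of $k$-context sets (resp. $k$-kernel sets). In a *$k$-mixed system*, sets of both kinds are allowed. The language $L$ has the *$k$-FCP* (resp. *$k$-FKP*) if some $k$-context (resp. $k$-kernel) system for $L$ generates all of $L$. We omit $k$ when it is arbitrary.

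Definition 7 of [9] requires each $GL(S,q)$ itself to be a 1-context set. Hence every language in 1-FCP-$\mathcal{RFGSL}(d,w)$ has the 1-FCP in our sense. Unlike [9], we require neither connected rules nor Chomsky normal form. Our constructions use this freedom, and our lower bounds hold in spite of it.

The following is a standard property of such closures.

**Lemma 1.** $H[X_1^{\perp\perp},\dots,X_m^{\perp\perp}]^\perp=H[X_1,\dots,X_m]^\perp$.

*Proof.* The inclusion $\subseteq$ is clear. Let $\alpha$ belong to the right side, and fix $\beta_i\in X_i$ for $i\ge2$. There is a fragment $\alpha'$ with $\alpha\odot H[\beta,\beta_2,\dots,\beta_m]=\alpha'\odot\beta$ for all $\beta$. Since $\alpha'\in X_1^\perp$, this graph is in $L$ for every $\beta\in X_1^{\perp\perp}$. Thus $X_1$ can be replaced by $X_1^{\perp\perp}$. Repeat this for the other arguments. □

## 3 Replacing Kernels by Contexts

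A linear derivation of a graph can be read from either end. Reversing it exchanges the two properties.

**Theorem 1.** *Let $L$ be a nonempty language of connected graphs, and let $k\ge1$. Then $L$ is generated by a linear $k$-kernel system of width at most $b$ if and only if it is generated by a linear $k$-context system of width at most $b$.*

*Proof.* Let $S$ be a linear system generating $L$, with a sound model $I$. If $H$ has one hyperedge, let $\bar H$ be obtained by exchanging this hyperedge with the list of ports. Then $\bar H[\alpha]\odot\beta=\alpha\odot H[\beta]$. If $H$ has no hyperedge, turn its list of ports into a hyperedge and give $\bar H$ no ports. Then $\bar H[\alpha]=\alpha\odot H$.

Define a system with a predicate $\bar q$ for each $q$, a new initial predicate $p'$, and the following rules:

- $\bar p\leftarrow\varepsilon$,
- $\bar q_1\leftarrow\bar H[\bar q_0]$ for each rule $q_0\leftarrow H[q_1]$,
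- $p'\leftarrow\bar H[\bar q_0]$ for each rule $q_0\leftarrow H$ without a hyperedge.

Its derivations are those of $S$ in reverse order. By the two identities, corresponding derivations give the same graph. The same identities show that $J(\bar q)=I(q)^\perp$ and $J(p')=L$ define a sound model.

If $I(q)=K^{\perp\perp}$, then $J(\bar q)=K^\perp$. If $I(q)=C^\perp$, then $J(\bar q)=C^{\perp\perp}$. Finally, $L$ is both a 1-context set and a 1-kernel set. □

For branching derivations, we record the pending hyperedges in one predicate. This device is classical for grammars of finite index (cf. [5]). The point here is that filling the pending hyperedges with kernel elements produces contexts for the new predicate.

**Theorem 2.** *Let $S$ be a $k$-mixed system for $L$ of width $b$, and let $j,k\ge1$. There is a $k^{j+1}$-context system for $L$ of width at most $(j+1)b$ that generates every graph having a derivation of index at most $j$ in $S$. In particular, a language generated by a mixed system of finite index has the FCP, and it has the 1-FCP if $k=1$.*

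*Proof.* Let $I$ be the given model. Assign to each predicate one type, *context* or *kernel*, according to the form of $I(q)$. By adding a new initial predicate interpreted as $L$, we may assume that $p$ has context type.

*Predicates.* Let $U$ be a term fragment whose hyperedges carry predicates. Its *skeleton* consists of its ports, its hyperedges of kernel type, and the vertices on these hyperedges. It has no edges. We number its vertices, beginning with the ports in order.

The new predicates are the pairs $P=(q,Q)$, where $q$ has context type and $Q$ is a skeleton of the same rank with at most $j$ hyperedges. There are finitely many such pairs. The rank of $P$ is the number of vertices of $Q$. For a fragment $\gamma$ of this rank, let $Q_\gamma$ be the term fragment obtained by gluing $\gamma$ to the vertices of $Q$. If the hyperedges of $Q$ carry $q_1,\dots,q_i$, put
$$J(P)=\{\gamma\mid Q_\gamma[I(q_1),\dots,I(q_i)]\subseteq I(q)\}.$$
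When $Q$ has no hyperedge, $J(P)=I(q)$, and we identify $P$ with $q$. The initial predicate remains $p$.

Write $I(q)=C^\perp$ and $I(q_\nu)=K_\nu^{\perp\perp}$. By Lemma 1, $\gamma\in J(P)$ if and only if
$$\alpha\odot Q_\gamma[\kappa_1,\dots,\kappa_i]\in L\quad\text{for all }\alpha\in C,\ \kappa_1\in K_1,\dots,\kappa_i\in K_i.$$
The displayed graph is $\delta\odot\gamma$, where $\delta$ is $\alpha\odot Q[\kappa_1,\dots,\kappa_i]$ with the vertices of $Q$ as ports. Hence $J(P)$ is a $k^{j+1}$-context set.

*Rules.* Let $U^\circ$ be obtained from $U$ by deleting the hyperedges of kernel type and taking the vertices of the skeleton as ports. Hyperedges of context type keep their predicates. We include the following rules whenever the skeleton $Q'$ of $U$ has at most $j$ hyperedges.

1. Let $q\leftarrow U$ be a rule of $S$ with $q$ of context type. Include $(q,Q')\leftarrow U^\circ$.
2. Let $(q,Q)$ be a new predicate, and let $U$ result from $Q$ by applying one rule of $S$. Include the rule for $(q,Q')$ whose right side is $U^\circ$ with one further hyperedge. This hyperedge lists the vertices of $Q$ and carries $(q,Q)$.

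In the second case, each vertex of $U$ is a port, lies on one of at most $j-1$ untouched hyperedges, or belongs to the applied rule. So the width is at most $(j+1)b$.

*Soundness.* Rules of the first kind respect $J$ because the original rules respect $I$. Consider a rule of the second kind that rewrites the $\nu$-th hyperedge of $Q$ by $q_\nu\leftarrow H[\dots]$. Let $\gamma'$ be obtained by applying it to $\gamma\in J(q,Q)$ and to members of the sets $I(\cdot)$ at the hyperedges of context type. Filling the hyperedges of $Q'_{\gamma'}$ according to $I$ gives a fragment
$$Q_\gamma[\beta_1,\dots,\beta_{\nu-1},H[\dots],\beta_{\nu+1},\dots,\beta_i]$$
with $\beta_\mu\in I(q_\mu)$ and $H[\dots]\in I(q_\nu)$. This fragment is in $I(q)$. Therefore $\gamma'\in J(q,Q')$.

*Derivations.* We show by induction on its length that a derivation of index at most $j$ from a predicate $q$ of context type can be simulated. Its maximal proper subderivations from predicates of context type have index at most $j$, so they are simulated by induction. Perform the remaining steps in their original order. Use a rule of the first kind for the first step and rules of the second kind afterwards.

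After each step, $(q,Q)$ generates a fragment $\gamma$ such that $Q_\gamma$ is the current term fragment with its hyperedges of context type fully derived. At most $j$ hyperedges of kernel type are ever pending. At the end none is pending, so the predicate is $q$ and $\gamma$ is the derived fragment. □

## 4 A Language with the 1-FKP and without the FCP

We define a system $S_*$ by Table 1. Each right side lists edges and hyperedges, and the arguments on the left are the ports.

**Table 1.** The rules of $S_*$ other than the marker rules.

| Name | Rule |
|---|---|
| p1 | $p\leftarrow T(u)$ |
| p2 | $p\leftarrow W(u,v),\ R(v)$ |
| Z1 | $Z(u)\leftarrow$ (no edges) |
| Z2 | $Z(u)\leftarrow u\xrightarrow{z}v,\ Z(v)$ |
| R1 | $R(u)\leftarrow$ (no edges) |
| R2 | $R(u)\leftarrow u\xrightarrow{s}v,\ Z(v),\ R(v)$ |
| D1 | $D(u,v)\leftarrow v\xrightarrow{z}v',\ Z(v')$ |
| D2 | $D(u,v)\leftarrow u\xrightarrow{z}u',\ v\xrightarrow{z}v',\ D(u',v')$ |
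| T1 | $T(u)\leftarrow u\xrightarrow{s}v_1\xrightarrow{s}v_2,\ D(v_2,v_1),\ R(v_2)$ |
| T2 | $T(u)\leftarrow u\xrightarrow{a}u_1,\ u\xrightarrow{a}u_2,\ T(u_1),\ T(u_2)$ |
| A1 | $A(u,v)\leftarrow T(u)$ |
| A2 | $A(u,v)\leftarrow v\xrightarrow{z}v',\ A(u,v')$ |
| W1 | $W(u,v)\leftarrow u\xrightarrow{s}v_1\xrightarrow{s}v,\ D(v_1,v)$ |
| W2 | $W(u,v)\leftarrow u\xrightarrow{a}u_1,\ u\xrightarrow{a}u_2,\ W(u_1,v_1),\ v_1\xrightarrow{s}v,\ A(u_2,v)$ |
| W3 | $W(u,v)\leftarrow u\xrightarrow{a}u_1,\ u\xrightarrow{a}u_2,\ W(u_1,v_1),\ v_1\xrightarrow{s}v,\ W(u_2,v_2),\ v_2\xrightarrow{s}v_3,\ D(v,v_3),\ R(v_3)$ |

In addition, each predicate $q\ne p$ has a *marker rule*. Its right side is a single edge $u\xrightarrow{\hat q}v$ with a label used nowhere else. The ports are $(u)$ or $(u,v)$, according to the rank of $q$. Markers are a folklore way of providing kernels. Let $L_*=GL(S_*,p)$.

**Proposition 1.** *$S_*$ is a 1-kernel system for $L_*$ of width 7. Every graph in $L_*$ is connected and has degree at most 3 and treewidth at most 2.*

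*Proof.* We check the following by induction over the rules.

- For $q\ne p$, every vertex of a generated fragment is connected to a port. For $W$, the two ports are connected to each other.
- Ports of $T$ and $W$, and the first port of $A$, have degree at most 2. Other ports have degree at most 1, and all remaining vertices have degree at most 3.

This gives connectedness and the degree bound. In each rule, regard the binary hyperedges as edges, and join the ports if there are two. Up to parallel edges, the result is a subgraph of a cycle with one chord, so it has treewidth at most 2. Tree decompositions of these graphs can be glued along the hyperedges, which gives the treewidth bound.

By Lemma 1, $I(q)=GL(S_*,q)^{\perp\perp}$ is a sound model, and $I(p)=L_*$ is a 1-kernel set. Let $\kappa_q$ be the right side of the marker rule of $q$. In a derivation of $\alpha\odot\kappa_q$, the edge of $\kappa_q$ can only come from this rule, applied at the ports of $\kappa_q$. We may use any other derivation from $q$ in its place. Hence $\{\kappa_q\}^\perp=GL(S_*,q)^\perp$, and $I(q)=\{\kappa_q\}^{\perp\perp}$. □

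**Definition 5 (Comb and leaf).** The *comb* $(n_1,\dots,n_t)$ consists of a *spine* $c_0\xrightarrow{s}c_1\xrightarrow{s}\cdots\xrightarrow{s}c_t$ and, for each $i\ge1$, a *tooth*, which is a path of $n_i$ edges labeled $z$ starting at $c_i$. The corresponding *leaf* is the fragment of rank 1 obtained by adding a port $u$ and an edge $u\xrightarrow{a}c_0$. For $M,N\ge1$, the *passive leaf* $e_M$ and the *active leaf* $f_N$ have the respective combs
$$(2M,M,\underbrace{M,\dots,M}_{M})\qquad\text{and}\qquad(N,2N,\underbrace{N,\dots,N}_{N}).$$

The rules describe a knockout tournament among the active leaves of a binary tree. An active leaf uses one tooth in each round. It passes a passive subtree by W2, and it defeats another active leaf by W3 if its tooth is strictly shorter. A very large active leaf loses its first match, so a fixed context cannot distinguish it from a passive leaf. Two equal active leaves, however, cannot decide their match.

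To prove these claims for all contexts, including those with markers, we use three observations about derivations in $S_*$.

**(O1)** In every rule, each target of an $s$-edge lies on exactly one hyperedge carrying $Z$, $D$ or $A$. This hyperedge generates the whole $z$-path leaving that vertex, which we again call its tooth.

**(O2)** If $D(u,v)$ is derived without the marker $\hat D$, it generates just a $z$-path at $u$, and the $z$-path at $v$ is strictly longer. Otherwise the marker touches both teeth. If $A(u,v)$ is derived without $\hat A$, it generates a member of $GL(S_*,T)$ at $u$ and just a $z$-path at $v$, and every such pair can be generated. Otherwise the marker touches the tooth at $v$.

**(O3)** In a derivation of $\alpha\odot e_M$, the comb of $e_M$ is begun by T1. In a derivation of $\alpha\odot f_N$, the comb of $f_N$ is begun by W1.

The first two are read from the table. For the third, $c_0$ is the target of an $a$-edge, so it is the first vertex of a hyperedge carrying $T$, $W$ or $A$. Only T1 and W1 can give such a vertex an outgoing $s$-edge. No marker touches the comb, so by (O1) and (O2) the lengths of the first two teeth determine which rule is used.

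**Lemma 2.** *Let $\alpha$ be a fragment of rank 1 with fewer than $N$ edges. For every $M\ge1$, we have $\alpha\odot e_M\in L_*$ if and only if $\alpha\odot f_N\in L_*$.*

*Proof.* Take a derivation tree of $\alpha\odot e_M$. Start at the T1 node given by (O3), and move upward as long as the parent uses T2. Suppose that we make $\ell$ steps and stop at $x$. Let $\beta_1,\dots,\beta_\ell\in GL(S_*,T)$ be the fragments at the siblings passed, from bottom to top. The graph has at most $N$ edges labeled $a$, so $2\ell\le N$. Hence $f_N$ has at least $\ell+3$ teeth.

Generate the first two teeth of $f_N$ by W1. Then apply W2 $\ell$ times, letting the $i$-th hyperedge $A$ generate $\beta_i$ and a tooth of length $N$. This gives a fragment $\omega\in GL(S_*,W)$. It is $\beta_x$ with the comb of $e_M$ replaced by the comb of $f_N$ up to tooth $\ell+2$, and its second port is $c_{\ell+2}$. There are two cases for the parent of $x$.

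- It uses p1. We use p2 with $\omega$ instead, and let $R$ generate the rest of the comb.
- It uses A1. Above it is a possibly empty chain of A2 nodes and then a W2 node. The chain generates a tooth in $\alpha$, which has length less than $N$. We replace W2 by W3, keeping the first $W$ and using $\omega$ for the second. The hyperedge $D$ generates this tooth together with tooth $\ell+3$ of $f_N$, and $R$ generates the rest of the comb.

In both cases we obtain $\alpha\odot f_N$.

Conversely, take a derivation tree of $\alpha\odot f_N$. Start at the W1 node given by (O3). Move upward as long as the current node is the child $W(u_1,v_1)$ of a W2 or W3 node, and let $x$ be the last node reached. Each step adds the next spine vertex $v$ of $f_N$. Its tooth has length $N$ and touches no marker.

If such a step used W3, then by (O2) its hyperedge $D$ would generate a tooth longer than $N$. The only such tooth in the graph is the second tooth of $f_N$, which is generated below the W1 node. Thus every step uses W2, and by (O2) its side subtree belongs to $GL(S_*,T)$.

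In $\beta_x$, replace the partial comb of $f_N$ by the comb of $e_M$ and keep only the first port. By T1 and T2, the resulting fragment $\tau$ belongs to $GL(S_*,T)$. Again there are two cases for the parent of $x$.

- It uses p2. Its hyperedge $R$ generates exactly the rest of the comb of $f_N$. We use p1 with $\tau$ instead.
- It uses W3, and $x$ is the child $W(u_2,v_2)$. The edge into $v_3$, the tooth at $v_3$ and the fragment of $R(v_3)$ form the rest of the comb of $f_N$. By (O2), $D(v,v_3)$ generates just a $z$-path at $v$. We replace W3 by W2 and let $A$ generate $\tau$ and this path.

In both cases we obtain $\alpha\odot e_M$. □

For $h\ge1$, let $t_{h,M}$ be the complete binary tree of height $h$, with $a$-edges directed away from the root, and with the comb of $e_M$ attached at each lowest vertex. It contains $2^h$ copies of $e_M$ and belongs to $L_*$ by p1, T1 and T2. The tree $t_{h,1}$ has $9\cdot2^h-1$ vertices.

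**Lemma 3.** *A graph obtained from $t_{h,M}$ by replacing exactly two copies of $e_M$ by $f_N$ is not in $L_*$.*

*Proof.* A derivation of this graph uses no marker rule. By (O3), the combs begun by W1 are exactly those of the two copies of $f_N$. The predicate $W$ occurs only on the right sides of p2, W2 and W3, so the lowest common ancestor of the two W1 nodes uses W3.

By induction, the second port of any $W$ node is a spine vertex $c_i$ with $i\ge2$ of a comb begun by W1. Hence the vertices $v$ and $v_3$ of this W3 node are spine vertices of copies of $f_N$, with indices at least 3. Both teeth have length $N$, which contradicts (O2) for $D(v,v_3)$. □

We prove the lower bound for a larger class than the context systems.

**Definition 6 (Generalized context system).** Let $X$ be a set of fragments of one rank. For fragments $\beta,\beta'$ of rank 2, write $\beta\equiv_X\beta'$ if $H[\beta]\in X\Leftrightarrow H[\beta']\in X$ for every term fragment $H$ with a single hyperedge, of rank 2. We call $X$ *finite-state* if $\equiv_X$ has finitely many classes. A *generalized context system for $L$* is a system with a sound model for $L$ in which every set is a finite Boolean combination of sets $\{\alpha\}^\perp$ and finite-state sets.

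Courcelle [3] proved that every set definable in counting monadic second-order logic is a union of classes of a congruence for hyperedge replacement with finitely many classes in each rank. All these sets are therefore finite-state.

**Theorem 3.** *Let $S$ be a generalized context system for $L_*$, and let $h\ge1$. If $S$ generates $t_{h,M}$ for every $M$, then its width is at least $h/2$. If its model uses no finite-state sets, the same bound holds as soon as $S$ generates $t_{h,1}$.*

*Consequently, $L_*$ has the 1-FKP but is generated by no generalized context system. In particular, it belongs to no class* 1-FCP-$\mathcal{RFGSL}(d,w)$.

*Proof.* Let $I$ be the model. We first choose $M$. We then show that a derivation of $t_{h,M}$ must meet all leaves along a single path, and that such a path contains a large bag.

*Choice of $M$.* If $I$ uses no finite-state sets, let $M=1$. Otherwise, let $\equiv$ be the intersection of the relations $\equiv_X$ for the finitely many such sets $X$ that it uses. The classes of $\equiv$ form a finite semigroup under series composition. Choose $M$ so that all $M$-th powers in this semigroup are idempotent.

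Let $N$ be a multiple of $M$. The $z$-paths of lengths $M$, $2M$, $N$ and $2N$ are equivalent. So are the $M$-th and $N$-th powers of an $s$-edge carrying a tooth of length $M$ at its target. These replacements turn $f_N$ into $e_M$. Hence
$$H[e_M]\in X\iff H[f_N]\in X\tag{1}$$
for each of the sets $X$ and each $H$ with a single hyperedge, of rank 1.

Fix such an $N$ larger than the number of edges of $t_{h,M}$ plus the number of edges of any context $\alpha$ used in $I$.

*A single path meets all leaves.* Fix a derivation tree of $t_{h,M}$ in $S$. Let $\lambda$ be a copy of $e_M$, including its port. The nodes whose bags meet $\lambda$ form a subtree. Let $x=x_\lambda$ be its top node. Every edge of $\lambda$ belongs to $\beta_x$. No vertex of $\lambda$ is a port of $\beta_x$, since ports lie in the bag of the parent. Therefore $\beta_x=H[e_M]$ for a term fragment $H$ whose hyperedge stands for $\lambda$.

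For each context $\alpha$ used in $I(q_x)$, the map $\beta\mapsto\alpha\odot H[\beta]$ is gluing to a fragment of rank 1 with fewer than $N$ edges. By Lemma 2, equivalence (1) also holds for $X=\{\alpha\}^\perp$. Thus it holds for $X=I(q_x)$, and $H[f_N]\in I(q_x)$.

Suppose that $x_\lambda$ and $x_\mu$ are incomparable for two copies $\lambda,\mu$. By the replacement property, replacing both copies by $f_N$ gives a graph in $L_*$. This contradicts Lemma 3. Hence all nodes $x_\lambda$ lie on one path $\pi$ from the root.

*A large bag.* We use the usual three-branch argument for the pathwidth of trees [4]. For every connected subgraph, the nodes of $\pi$ whose bags meet it form an interval. By a subtree of height $r$ we mean a vertex at depth $h-r$ of the binary tree together with everything below it, including the combs. We claim that for each subtree $\tau$ of height at least $2i+1$, some bag on $\pi$ contains at least $i+1$ vertices of $\tau$.

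For $i=0$, the subtree contains a whole copy $\lambda$, and we take $x_\lambda$. For $i>0$, take three subtrees $\tau_1,\tau_2,\tau_3$ rooted two levels below the root of $\tau$. By induction, there are nodes $y_1,y_2,y_3$ on $\pi$ whose bags contain at least $i$ vertices of the respective subtrees. Rename them so that they occur in this order on $\pi$, allowing equality. The graph $\tau-\tau_2$ is connected and meets the bags of $y_1$ and $y_3$. So it also meets the bag of $y_2$, which proves the claim.

Taking $i=\lfloor(h-1)/2\rfloor$ gives a bag with at least $h/2$ vertices. A system generating $L_*$ would satisfy this bound for every $h$, which is impossible. The 1-FKP was shown in Proposition 1. □

Fixing the height shows that Theorem 2 is optimal up to a constant factor. It also shows that the width needed by a 1-FCP language is not bounded in terms of its degree and treewidth.

**Corollary 1.** *For each $h\ge1$, there is a language $L_h$ of connected graphs of degree at most 3 and treewidth at most 2 with the following properties.*

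1. *It is generated by a 1-kernel system of width 7 and index at most $h+3$.*
2. *It is generated by a 1-context system of width at most $7(h+4)$.*
3. *Every generalized context system generating it has width at least $h/2$.*

*Proof.* Replace $T,W,A$ by predicates $T_i,W_i,A_i$ for $0\le i\le h$, each with its own marker rule. Allow T1 and W1 only at level 0. In T2, W2 and W3, put level $i+1$ on the left and level $i$ on the right. Let A1 and A2 preserve the level, and let p1 and p2 use level $h$. Let $L_h$ be the generated language. The proof of Proposition 1 applies unchanged.

Always complete the hyperedges carrying $Z$ or $D$ first, then those carrying $R$, and then the others one at a time. The index needed at level 0 is at most 2. If it is at most $r$ at one level, it is at most $\max(4,r+1)$ at the next. This proves the first statement, and Theorem 2 gives the second.

The proof of Lemma 2 only exchanges $T$ and $W$ at the same vertices of the binary tree, so it respects levels. Lemma 3 is unchanged, and $t_{h,M}\in L_h$ for every $M$. The proof of Theorem 3 therefore gives the third statement. □

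## 5 A Language with the 1-FCP and without the FKP

We finally show that Theorem 2 has no converse. We identify a string with the directed path that spells it. Let
$$P=\{0,1\}^+\setminus\{0^i1^{i+k}0^k\mid i,k\ge0\},$$
and let $P'$ be its copy over $\{0',1'\}$.

Put $E=\{0^i1^i\mid i\ge0\}$ and $F=\{1^k0^k\mid k\ge0\}$. Then $P$ is the union of $E1^+F$, $0^+EF0^*$, $0^*EF0^+$ and the complement of $0^*1^*0^*$. It is thus a finite union of products of linear languages, and it has a context-free grammar of finite index without empty rules. Take such grammars for $P$ and $P'$ with disjoint sets of nonterminals. For each nonterminal $X$, let $L(X)$ be its language, and let $\langle_X$ and $\rangle_X$ be new letters. Define
$$L_\dagger=PP'\ \cup\ \bigcup_X\ \langle_X\,L(X)\,\rangle_X .$$

**Theorem 4.** *$L_\dagger$ is generated by a 1-context system of finite index, but it does not have the FKP.*

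*Proof.* Regard each nonterminal as a predicate of rank 2, whose ports are the ends of the path, and add initial rules for the displayed union. This system $S$ has finite index. Let $\alpha_X$ consist of an edge $\langle_X$ entering the first port and an edge $\rangle_X$ leaving the second. Then $GL(S,X)=\{\alpha_X\}^\perp$ and $GL(S,p)=\{\varepsilon\}^\perp$. So $S$ is a 1-context system.

Suppose that a kernel system generates $L_\dagger$. Let $B$ bound the number of edges in its rules and kernel elements, and let $m\ge1$ bound the number of hyperedges in a rule. Take $n>(2m+1)B$ and a derivation tree of $g=0^n(0')^n\in L_\dagger$.

Descend from the root, always choosing a child whose fragment has the most edges. Stop at the first node whose fragment $\beta$ has fewer than $n$ edges. Then $\beta$ has at least $(n-B)/m>2B$ edges. We assume that more than $B$ of them are labeled $0$; the argument for $0'$ is the same. Write $g=\alpha\odot\beta$, and let $K^{\perp\perp}$ be the set assigned to the predicate of this node.

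Since $\beta$ has fewer than $n$ edges, $\alpha$ contains both labels $0$ and $0'$. Obtain $\alpha'$ from $\alpha$ by replacing one edge labeled $0$ by the path $01^n$. Then, for some $i$,
$$\alpha'\odot\beta=0^i1^n0^{n-i}(0')^n\notin L_\dagger .$$

Now let $\kappa\in K$. By the replacement property, $\alpha\odot\kappa\in L_\dagger$. This path contains both $0$ and $0'$, so it is $uv$ with $u\in P$ and $v\in P'$. Hence $\alpha'\odot\kappa=u'v$, where $u'$ is obtained by inserting $1^n$ into $u$.

The string $u'$ has at least $n$ ones. It has fewer than $n$ zeros, since $\alpha$ has fewer than $n-B$ and $\kappa$ has at most $B$. Thus $u'\in P$. It follows that $\alpha'\in K^\perp$, which contradicts $\beta\in K^{\perp\perp}$. □

## 6 Conclusions

We have considered how far the symmetry between contexts and substructures of graphs carries over to the very weak FCP and FKP of regular FGSs. First, we showed that the two properties define the same languages of connected graphs for linear systems. Next, we showed that for finite index contexts can replace kernels, at a cost in width that is linear in the index and optimal in order. The opposite replacement is not always possible. Finally, for unrestricted systems, the two language classes are incomparable even when the width is unbounded.

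Two questions remain. Our generalized context systems allow Boolean operations on tests, but not the concatenation and iteration of tests used in [8]. We do not know whether a graph version of those operations covers every FKP language. We also do not know whether every context-free string grammar with the FKP has an equivalent regular FGS with the FCP.

## References

1. Clark, A.: Learning context free grammars with the syntactic concept lattice. In: ICGI 2010. LNCS, vol. 6339, pp. 38–51. Springer (2010)
2. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. J. Mach. Learn. Res. **8**, 1725–1745 (2007)
3. Courcelle, B.: The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. Inf. Comput. **85**(1), 12–75 (1990)
4. Ellis, J.A., Sudborough, I.H., Turner, J.S.: The vertex separation and search number of a graph. Inf. Comput. **113**(1), 50–79 (1994)
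5. Engelfriet, J., Heyker, L.: The string generating power of context-free hypergraph grammars. J. Comput. Syst. Sci. **43**(2), 328–360 (1991)
6. Kanazawa, M., Yoshinaka, R.: The strong, weak, and very weak finite context and kernel properties. In: LATA 2017, pp. 77–88. Springer (2017)
7. Kanazawa, M., Yoshinaka, R.: A hierarchy of context-free languages learnable from positive data and membership queries. In: ICGI 2021. PMLR, vol. 153 (2021)
8. Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: ICGI 2023. PMLR, vol. 217, pp. 8–22 (2023)
9. Shoudai, T., Matsumoto, S., Suzuki, Y.: Distributional learning of regular formal graph system of bounded degree. In: ILP 2016. LNAI, vol. 10326, pp. 68–80. Springer (2017)
10. Shoudai, T., Matsumoto, S., Suzuki, Y., Uchida, T.: Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333 (2026)
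11. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithms for refutation tree problem on formal graph systems. IEICE Trans. Inf. Syst. **E78-D**(2), 99–112 (1995)
12. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: DLT 2011. LNCS, vol. 6795, pp. 429–440. Springer (2011)
13. Yoshinaka, R.: Integration of the dual approaches in the distributional learning of context-free grammars. In: LATA 2012. LNCS, vol. 7183, pp. 538–550. Springer (2012)
14. Yoshinaka, R.: General perspective on distributionally learnable classes. In: MoL 2015, pp. 87–98. Association for Computational Linguistics (2015)
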